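# Support selection in generalized orthogonal matching pursuit – A short proof of NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized orthogonal matching pursuit for multiple measurements (GM-OMP) enlarges the support of a sparse approximation by one connected, Lipschitz continuous pattern per iteration. Boßmann showed by a reduction from graph coloring that finding the best pattern is NP-hard.

We give a simpler proof. Dictionary and residual are identity matrices, and the two point sets are the scaled columns of $2\,\mathrm{Id}+A$ and $2\,\mathrm{Id}-A$, where $A$ is the adjacency matrix of a graph. Comparing two coordinates shows that an optimal pattern yields a maximum independent set. The proof keeps the Euclidean setting of the original and applies to every fixed choice of the parameters, apart from three extreme cases in which the problem is easy.

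## I. Introduction

In the multiple measurement vector problem, a dictionary $D\in\mathbb C^{N_1\times N_3}$ and data $B\in\mathbb C^{N_1\times N_2}$ are given. One looks for a matrix $X$ with sparse columns and $DX\approx B$. Orthogonal matching pursuit [1] treats one column at a time, while its simultaneous version [2] selects a support shared by all columns. Boßmann's GM-OMP [3] lets the support move from column to column, subject to a connectivity condition and a Lipschitz condition. A related model with general pairwise constraints is studied in [4].

Ideally, each iteration of GM-OMP would select the feasible pattern that correlates best with the residual. Theorem 1 of [3] states that this problem is NP-hard, and it is the reason for the greedy selection used there. Its proof, the only one we know of, starts from graph coloring. The graph is padded with dummy edges until all degrees agree. Signed incidence vectors are then combined with the colors by a Kronecker product, and their distances are computed in three cases. The resulting instances have connectivity parameter $\alpha=\infty$ and a Lipschitz parameter $\gamma$ that depends on the degree.

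We keep the basic plan of [3]: use an identity dictionary and a 0/1 residual, make connectivity automatic, and turn edges into violations of the Lipschitz condition. Two changes simplify it. First, colors are unnecessary. With a single color, the optimal value in the construction of [3] already determines the size of a largest independent set. Second, we let both point sets depend on the graph. Neighboring vertices then contribute equally to the two sides of the Lipschitz inequality. This removes the padding, the incidence vectors and the distance computation.

Related ideas appear in other fields. Graphs of violated Lipschitz constraints and their vertex covers are standard in property testing, see e.g. [5]. Reductions from vertex cover to metric problems with outliers are given in [6]. The sums and differences in our construction are an instance of Minty's correspondence between monotone sets and non-expansive maps [7]. None of these results is needed below.

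The next section states the problem and proves the theorem. Afterwards it discusses the extreme parameters and the quality of the greedy selection.

## II. The Selection Problem

The first subsection recalls the setting of [3] and states the main theorem. The second contains the proof and two supplementary results.

### A. Feasible set and selection

Let $(\mathscr P,d_{\mathscr P})$ and $(\mathscr M,d_{\mathscr M})$ be metric spaces, called the parameter space and the measurement space. Distinct points $p_1,\dots,p_{N_3}\in\mathscr P$ label the rows of $X$, and distinct points $m_1,\dots,m_{N_2}\in\mathscr M$ label its columns. We write $(j,i)$ for the position in row $j$ and column $i$.

For $\alpha,\gamma\in[0,\infty]$, a non-empty set $J$ of positions is *feasible* if it has two properties. First,

$$
\text{the graph on }\{m_i : (j,i)\in J\}\text{ joining points at distance}\le\alpha\text{ is connected.}\tag{1}
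$$

Second, with the convention $\infty\cdot0=0$,

$$
d_{\mathscr P}(p_j,p_{j'})\le\gamma\, d_{\mathscr M}(m_i,m_{i'})\qquad\text{for all }(j,i),(j',i')\in J.\tag{2}
$$

By (2), a feasible set has at most one position in each column. Let $\mathbb J(\alpha,\gamma)$ be the family of feasible sets. Given the points, a dictionary $D$ with normalized columns and a residual $R\in\mathbb C^{N_1\times N_2}$, the selection problem is to find

$$
J\in\operatorname*{arg\,max}_{J'\in\mathbb J(\alpha,\gamma)}\big\|(D^*R)_{J'}\big\|_\lambda .\tag{3}
$$

Here $(D^*R)_{J'}$ is the vector of entries at the positions in $J'$. As usual, input data and finite values of $\alpha,\gamma$ are rational. Irrational parameters are covered in Remark 1.

**Theorem 1.** *Fix any $1\le\lambda<\infty$, $0<\alpha\le\infty$ and $0<\gamma<\infty$. Then problem (3) is NP-hard, even if $D$ and $R$ are identity matrices and both metric spaces are Euclidean.*

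In particular, (3) is NP-hard for every $\lambda<\infty$ when arbitrary $\alpha,\gamma$ are part of the input, which is [3, Theorem 1]. As in [3], the dimension of the two spaces may grow with the instance.

### B. Theoretical results

A set of vertices of a graph is *independent* if no two of them are adjacent. Finding a largest independent set is NP-hard, since it is Karp's clique problem [8] for the complement graph. This is the only external fact in the following proof.

*Proof of Theorem 1.* Let $G$ be a simple graph on $\{1,\dots,n\}$ with adjacency matrix $A$, and let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$. Set $D=R=\mathrm{Id}\in\mathbb R^{n\times n}$, $c=\min\{\alpha,1\}/(2n)$ and

$$
m_k=c\,(2\,\mathrm{Id}+A)e_k,\qquad p_k=\gamma c\,(2\,\mathrm{Id}-A)e_k,\qquad k=1,\dots,n.\tag{4}
$$

This instance is computable in polynomial time. All $m_k$ lie in the cube $[0,2c]^n$ of diameter $2c\sqrt n\le\alpha$, so (1) always holds.

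For $k\ne l$, compare the vectors

$$
(2\,\mathrm{Id}+A)(e_k-e_l)\qquad\text{and}\qquad(2\,\mathrm{Id}-A)(e_k-e_l).
$$

Outside the coordinates $k$ and $l$ they differ only in sign. In these two coordinates, the entries of the first have modulus $2-A_{kl}$ and those of the second have modulus $2+A_{kl}$. Hence $m_k\neq m_l$, $p_k\ne p_l$, and

$$
\|p_k-p_l\|_2\le\gamma\,\|m_k-m_l\|_2\quad\Longleftrightarrow\quad A_{kl}=0.\tag{5}
$$

Put $S(J)=\{k:(k,k)\in J\}$. Since $D^*R=\mathrm{Id}$, the objective in (3) equals $|S(J)|^{1/\lambda}$. By (5), $S(J)$ is independent whenever $J$ is feasible, and every non-empty independent set $S$ arises from the feasible set $\{(k,k):k\in S\}$. Thus any solution $J$ of (3) gives a largest independent set $S(J)$ of $G$. ∎

*Remark 1.* Fixed irrational parameters can also be handled with rational instances. If $\alpha$ is irrational, use a smaller positive rational number in the definition of $c$. If $\gamma$ is irrational, replace it in (4) by a fixed rational $g\in(\gamma/3,\gamma]$ and give both spaces the maximum norm. Outside the coordinates $k,l$, the two vectors compared above have entries of modulus at most $1$. Therefore

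$$
\frac{\|p_k-p_l\|_\infty}{\|m_k-m_l\|_\infty}=g\,\frac{2+A_{kl}}{2-A_{kl}}.
$$

This ratio is $g\le\gamma$ for non-adjacent vertices and $3g>\gamma$ for adjacent ones. So (5) holds in the maximum norm, and the rest of the proof is unchanged.

Theorem 1 leaves out $\alpha=0$, $\gamma=0$ and $\gamma=\infty$. These values include the classical selection rules identified in [3], and for all of them the problem is easy.

**Theorem 2.** *Let $1\le\lambda<\infty$. If $\alpha=0$ or $\gamma\in\{0,\infty\}$, then (3) can be solved from the distances and the weights $w_{j,i}=|(D^*R)_{j,i}|^\lambda$ by polynomially many additions and comparisons.*

*Proof.* We have to maximize the total weight of $J$. Let $H$ be the graph on the columns that joins $i$ and $i'$ when $d_{\mathscr M}(m_i,m_{i'})\le\alpha$. By (1), the columns used by $J$ lie in one component $K$ of $H$.

If $\alpha=0$, the components are single columns, so a single position of largest weight is optimal. If $\gamma=0$, condition (2) says that $J$ lies in one row. As the weights are non-negative, it suffices to compare the sets $\{j\}\times K$. If $\gamma=\infty$, condition (2) only says that each column is used at most once. Then we take a position of largest weight in every column of $K$ and compare the components. ∎

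The reduction also gives a bound on approximation. For this we use Zuckerman's theorem [9]: for every $\delta>0$, it is NP-hard to approximate the size of a largest clique in an $n$-vertex graph within a factor $n^{1-\delta}$. By complementation, the same holds for independent sets. Let $\mathrm{OPT}$ denote the optimal value in (3).

**Theorem 3.** *Let $\lambda,\alpha,\gamma$ be as in Theorem 1. Every feasible set containing a position where $|D^*R|$ is maximal has value at least $N_2^{-1/\lambda}\,\mathrm{OPT}$. For any fixed $0<\varepsilon<1/\lambda$, no polynomial-time algorithm always finds a feasible set of value at least $N_2^{\varepsilon-1/\lambda}\,\mathrm{OPT}$, unless $\mathrm P=\mathrm{NP}$.*

*Proof.* A feasible set has at most $N_2$ elements. Hence $\mathrm{OPT}\le N_2^{1/\lambda}\max_{j,i}|(D^*R)_{j,i}|$, which is the first claim.

For the second, apply such an algorithm to the instance (4). There $N_2=n$ and $\mathrm{OPT}=s^{1/\lambda}$, where $s$ is the size of a largest independent set of $G$. The output $J$ would give an independent set with $|S(J)|\ge s/n^{1-\lambda\varepsilon}$. By [9] with $\delta=\lambda\varepsilon$, this implies $\mathrm P=\mathrm{NP}$. ∎

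The greedy selection of [3, Algorithm 2] starts at a largest entry of $|D^*R|$. It therefore satisfies the first bound of Theorem 3.

*Remark 2.* The recovery results of [3] are separate from the hardness theorem and are not reproved here. We note that the claim of recovery in $L$ iterations in [3, Theorem 2] needs an additional hypothesis, because a position in the support can have zero correlation. With $\rho=5/13$, take $L=2$, $\alpha=\infty$, $\gamma=0$, $B=DX$ and

$$
D=\begin{pmatrix}1&\rho&0\\0&12/13&0\\0&0&1\end{pmatrix},\qquad
X=\begin{pmatrix}2&-\rho\\1&1\\0&0\end{pmatrix},\qquad
D^*B=\begin{pmatrix}2+\rho&0\\1+2\rho&1-\rho^2\\0&0\end{pmatrix}.
$$

The greedy rule never selects a zero entry, so the first iteration selects only $(1,1)$. Both columns of $D^*R$ then equal $(0,1-\rho^2,0)^T$, and the second iteration selects row 2. In the terminology of [3], the two non-zero rows of $X$ are not $(\alpha,\gamma)$-intersecting, the weakness parameter is $1$, and the Babel function satisfies $\mu_1(2)=\rho<1-\rho=1-\mu_1(1)$. Thus the stated hypotheses hold, but position $(1,2)$ is missing after two iterations.

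## III. Conclusion

The selection problem of GM-OMP contains the maximum independent set problem, as a comparison of the columns of $2\,\mathrm{Id}+A$ and $2\,\mathrm{Id}-A$ shows. This proves Boßmann's hardness theorem for every finite $\lambda$ and every fixed $\alpha>0$ and $0<\gamma<\infty$. The remaining values of $\alpha$ and $\gamma$ give easy problems. The same reduction shows that the exponent in the worst-case guarantee of the greedy selection is the best possible in polynomial time, unless $\mathrm P=\mathrm{NP}$.
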